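# The Round Complexity of Multi-cell Non-coherent Over-the-Air Computation for Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated edge learning in the multi-cell framework of Adeli and Şahin, where non-coherent votes superpose in both the uplink and the downlink. Their convergence theorem assumes fixed connectivity, and they leave irregular deployments open. We show that their update rule has an error floor in general, and that their bound fails even under fixed connectivity. We then change only the processing at the devices and prove convergence for every connected deployment, at any signal-to-noise ratio, with heterogeneous data. With stochastic gradients, the leading term of the round complexity is the optimal one for a noiseless network. With exact gradients and path losses in a fixed range, we determine the round complexity up to logarithms. For $K$ devices, $S$ servers, smoothness $L$, initial gap $\Delta$, and heterogeneity $\zeta$, reaching a small gradient norm $\epsilon$ in high dimension takes
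$$\tilde\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\min\{K,\zeta/\epsilon\}}{S}\Big)\Big)$$
rounds. The lower bound holds for arbitrary voting rules, even with an ideal downlink.

## I. Introduction

Over-the-air computation (OAC) lets a receiver evaluate a function of many messages from their superposition [2]. This makes it attractive for federated edge learning (FEEL), where many edge devices (EDs) repeatedly aggregate gradients through an edge server (ES). In [4], the majority vote (MV) of signSGD [3] is computed with frequency-shift keying (FSK) and an energy detector, so that no channel state information is needed. In [1], Adeli and Şahin apply this scheme, FSK-MV, to both the uplink (UL) and the downlink (DL) of a multi-cell network. Their Theorem 1 states that the average gradient norm at each ED is $O(T^{-1/2})$ after $T$ rounds. It assumes a batch size proportional to $T$, unimodal symmetric gradient noise, local gradients that are unbiased for the target loss, and fixed connectivity with equal link gains.

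Later analyses address parts of this problem. In [5], FSK-MV is analyzed with path loss in a single cell with identically distributed gradients. In [6], non-convex losses and heterogeneous data are treated for one non-coherent ES with an ideal DL and path-loss inversion. The bound there corresponds to $O(\epsilon^{-4})$ rounds for gradient norm $\epsilon$, even with exact gradients, and its detection-error term does not vanish as $K$ grows. A rate of the same order is obtained in [7] for heterogeneous fading. In [8], non-coherent learning without a server is shown to converge for strongly convex losses, with squared error $O(T^{-1/2})$. In [9], that approach is developed for average consensus with power control. We are not aware of matching upper and lower bounds for the multi-cell problem.

In this study, we first show that the bound in [1] cannot hold as stated (Proposition 1). We then keep the waveform and the ES operation of [1] and redesign the processing at the EDs. Theorem 1 proves convergence without the four assumptions listed above. It gives linear speedup in $K$, and it recovers the rate $T^{-1/2}$ up to logarithms for the batch size of [1]. With exact gradients, it replaces $\epsilon^{-4}$ by $\epsilon^{-2}$ for a fixed network, and by $\epsilon^{-3}$ when the cells are arbitrarily crowded, again up to logarithms. Theorem 2 gives the matching lower bound.

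Several ingredients are borrowed. Consensus through received energies and reciprocal gains is used in [8]. Periodic encoding is related to the modulo quantization of [10], and a shrinking range to the zooming quantizers of [11]. We also use random rotations [12], gradient differences with normalized steps [13], their arrangement in a tree [14], and a median-type estimator [15]. The lower bound uses hidden random directions [16] and the idea from [17] of spreading a direction weakly over all local losses. Our contributions are an averaging procedure that reaches exact agreement through FSK-MV, an information bound for FSK-MV decisions, and a hard instance in which every stage costs a number of bits proportional to the full model size.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb I[\cdot]$ is an indicator, and $I(\cdot\,;\cdot)$ is mutual information in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

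## II. System Model

The network has $K\ge2$ EDs and $S$ ESs, with no backhaul. The average power gain between ES $s$ and ED $k$ is an arbitrary number $P_{sk}\ge0$, equal in both directions. The noise variances are $\sigma_{\rm ES}^2,\sigma_{\rm ED}^2>0$. The path-loss model of [1] has this form after the DL noise variance is rescaled.

### A. Signal Model in Uplink and Downlink

For a model with $Q$ parameters, a round provides $Q$ pairs of resources in each direction. On each pair, ED $k$ casts a vote $b_k\in\{\pm1\}$ by activating one of the two resources. ES $s$ receives and detects
$$r_s^\pm=\sum_{k:\,b_k=\pm1}\sqrt{2P_{sk}}\,h^\pm_{sk}+n_s^\pm,\qquad v_s=\operatorname{sign}\big(|r_s^+|^2-|r_s^-|^2\big).$$
All ESs then transmit their decisions in the same way, and ED $k$ obtains
$$\tilde r_k^\pm=\sum_{s:\,v_s=\pm1}\sqrt{2P_{sk}}\,\tilde h^\pm_{sk}+\tilde n_k^\pm,\qquad y_k=\frac{|\tilde r_k^+|^2-|\tilde r_k^-|^2}{2\bar P},$$
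where $\bar P\ge\max_k\sum_sP_{sk}+\sigma_{\rm ED}^2$ is a common constant. The fading coefficients are $\mathcal{CN}(0,1)$ and the noises are circular Gaussian. All of them are independent across links, directions, resources, and rounds. The randomization symbols of [1] are absorbed into the fading.

Given the votes, the two energies at an ES are independent exponential variables. As in [1], [4], this gives
$$\mathbb P(v_s=\pm1\mid\mathbf b)=a_{s0}+\sum_{k=1}^Ka_{sk}\mathbb I[b_k=\pm1],\qquad a_{sk}=\frac{P_{sk}}{\sum_jP_{sj}+\sigma_{\rm ES}^2},\tag{1}$$
with $a_{s0}=(1-\sum_{k\ge1}a_{sk})/2>0$. We describe the deployment by
$$W_{kj}=\frac1{\bar P}\sum_sP_{sk}a_{sj},\qquad \mathcal L=\operatorname{diag}(W\mathbf 1)-W,\qquad \nu=\frac1K+\sum_s\Big(\frac{\sum_kP_{sk}}{K\bar P}\Big)^2 .$$
The matrix $W$ is symmetric, positive semidefinite, and entrywise non-negative, with row sums at most one. Hence $0\preceq\mathcal L\preceq I$. Also, $\nu\le2$.

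Let $\lambda$ be the second smallest eigenvalue of $\mathcal L$. We assume only that the deployment is *connected*: any two EDs are joined by a path of links with positive gains. Equivalently, $\lambda>0$.

### B. Problem Statement and Learning Model

ED $k$ has a local loss $f_k:\mathbb R^Q\to\mathbb R$ and can draw one stochastic gradient of batch size $n_{\rm b}$ per round. All EDs start from $\mathbf w^{(0)}=\mathbf 0$. Every ED must find a point where the gradient of $F=\frac1K\sum_kf_k$ is small.

This covers the personalized losses of [1], which average the sample loss over all samples whose labels lie in a given set. For disjoint local datasets, take $f_k$ to be a common multiple of the total loss of ED $k$ on those labels. One run is then made for each distinct label set.

The EDs share a random seed. They know $K$, $\bar P$, $\lambda$, $\nu$, and the constants in Assumptions 1–4 below. A lower bound on $\lambda$ and an upper bound on $\nu$ may be used in their place. They need no identities, no schedule, and no individual link gains.

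## III. Multi-cell Over-the-Air Computation on Arbitrary Deployments

### A. Limits of the Sign Update

The update in [1] is $w_k^{(t+1)}=w_k^{(t)}-\eta\operatorname{sign}(y_k^{(t)})$ in each coordinate. Its analysis treats all votes as estimates of the same sign. However, the EDs receive different signals, and nothing pulls their models back together. Define $B\in\mathbb R^{K\times S}$ by $B_{ks}=P_{sk}/(\sum_{s'}P_{s'k}+\sigma_{\rm ED}^2)$.

**Proposition 1.** *Let $K>S$ and $Q=1$, and let ED $k$ have the target loss $F_k(w)=\frac12(w-\theta_k)^2$. For the sign update with any votes and any $\eta>0$, put $\mathcal G_T=\max_k\frac1T\sum_{t<T}\mathbb E|F_k'(w_k^{(t)})|$, where $T\ge2$.*

*(a) $\mathcal G_T\ge\operatorname{dist}(\boldsymbol\theta,\operatorname{range}B)/K$.*

*(b) If $\boldsymbol\theta=\mathbf 1$, then $\mathcal G_T\ge c_0T^{-1/4}$, and $\mathcal G_T\ge c_0$ for $\eta\in\{1/T,1/\sqrt T\}$. Here $c_0>0$ depends only on the network.*

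*Proof:* As in (1), $\mathbb E[\operatorname{sign}(\mathbf y)\mid\mathbf v]=B\mathbf v$. Thus the vector of expected models stays in the range of $B$, and Jensen's inequality gives (a).

For (b), we may assume by (a) that $\mathbf 1\in\operatorname{range}B$. Take a unit vector $\mathbf u$ orthogonal to this range. Then $M_t=\sum_ku_k(w_k^{(t)}-1)$ is a martingale that starts at zero and has increments at most $\eta\sqrt K$. Given $\mathbf v$, the signs are independent and $|(B\mathbf v)_k|<1$. So each increment has conditional variance at least a network-dependent multiple of $\eta^2$.

Up to such factors, $\mathbb EM_t^2\gtrsim\eta^2t$, and $\mathbb EM_t^4\lesssim\eta^4t^2$ by Azuma's inequality. Hölder's inequality gives $\mathbb E|M_t|\gtrsim\eta\sqrt t$, so $\mathcal G_T\gtrsim\eta\sqrt T$. Also, $|w_k^{(t)}-1|\ge\frac12$ for $t\le1/(2\eta)$, so $\mathcal G_T\ge\frac12\min\{1,1/(2\eta T)\}$. These two bounds imply (b). ∎

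Part (a) gives an error floor even for identical losses, for instance with one ES and two EDs at different distances. Part (b) applies under all the assumptions of [1]. It rules out the stated bound both for the printed learning rate $1/T$ and for the rate $1/\sqrt T$ that the derivation requires. The update rule must therefore change.

### B. Averaging with FSK-MV in Uplink and Downlink

With randomized votes, a round acts as a noisy linear map. For $\mathbf u\in\mathbb R^K$, let $|\mathbf u|$ be the entrywise absolute value and put
$$V(\mathbf u)=\|\mathbf u\|^2+\|P|\mathbf u|\|^2/\bar P^2 .$$
Then $V(\mathbf u)\le2\|\mathbf u\|_1^2$ and $V(\mathbf 1/K)=\nu$.

**Lemma 1.** *If the votes are independent with mean vector $\boldsymbol\mu$, then $\mathbb E\mathbf y=W\boldsymbol\mu$. Moreover, $\ln\mathbb Ee^{\mathbf u^{\rm T}(\mathbf y-W\boldsymbol\mu)}\le\frac32V(\mathbf u)$ whenever $\|\mathbf u\|_\infty\le\frac12$.*

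*Proof:* Let $A=(a_{sk})_{s,k\ge1}$, and write
$$\mathbf y-W\boldsymbol\mu=(\mathbf y-P^{\rm T}\mathbf v/\bar P)+P^{\rm T}(\mathbf v-A\mathbf b)/\bar P+W(\mathbf b-\boldsymbol\mu).$$
Given $(\mathbf b,\mathbf v)$, the $y_k$ are independent. Each is a difference of independent exponentials whose means have sum at most one and difference $(P^{\rm T}\mathbf v)_k/\bar P$. Since $-x-\ln(1-x)\le x^2$ for $|x|\le\frac12$, the first term is centered and contributes at most $\|\mathbf u\|^2$ to the logarithm.

Given $\mathbf b$, the $v_s$ are independent with mean $A\mathbf b$. By Hoeffding's lemma, the second term contributes at most $\|P\mathbf u\|^2/(2\bar P^2)$. Likewise, the third contributes at most $\|W\mathbf u\|^2/2\le\|\mathbf u\|^2/2$. ∎

We say that the EDs *$(D,\delta)$-average* if, for inputs of diameter at most $D$, they all return the same output, and this output is within $\delta$ of the mean input. Fix an integer $\ell\ge\ln(8K)$.

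**Lemma 2.** *Let $1\le D/\delta\le e^\ell$. With one pair per round, scalars can be $(D,\delta)$-averaged in a fixed number*
$$T_0\le C\ell^5\lambda^{-2}\big(1+\nu\min\{K,D/\delta\}^2\big)$$
*of rounds, with failure probability at most $2KT_0e^{-\ell}$.*

*Proof:* We build the procedure in four parts.

*1) One step.* Let $\phi_0$ be the 4-periodic function equal to $1-|x|$ on $[-2,2]$, and let $\phi_1(x)=\phi_0(x-1)$. Then $|\phi_0|+|\phi_1|=1$.

ED $k$ holds a state $x_k$, initially its input, and all EDs use a common scale $R$. In three consecutive rounds, ED $k$ casts independent votes with means $\phi_0(x_k/R)$, $\phi_1(x_k/R)$, and $1$. It receives $y_k^0,y_k^1,y_k^2$. It selects $i\in\{0,1\}$ with $|\phi_i(x_k/R)|\le\frac12$ and updates
$$x_k\leftarrow x_k+\frac{\tau R}{n}\,\phi_i'(x_k/R)\,\big(y_k^i-\phi_i(x_k/R)\,y_k^2\big),$$
where
$$\tau=\frac{\ln(8\sqrt K)}{\lambda},\qquad n=\big\lceil2^{14}\tau^2\ell\,(1+\nu D^2/\delta^2)\big\rceil .$$

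The selected function is affine with slope $\pm1$ within distance $\frac12$ of $x_k/R$. Hence, while the states have diameter at most $R/2$, the update is exactly
$$\mathbf x\leftarrow H\mathbf x+\frac{\tau R}{n}\boldsymbol\xi,\qquad H=I-\frac\tau n\mathcal L.\tag{2}$$
Here $\xi_k$ is the factor multiplying $\tau R/n$ in the update, minus its conditional mean. The matrix $H$ is symmetric and doubly stochastic.

In $\mathbf u^{\rm T}\boldsymbol\xi$, the three rounds have coefficient vectors with $|\mathbf u^0|+|\mathbf u^1|=|\mathbf u|$ and $|\mathbf u^2|\le|\mathbf u|/2$. Their $V$-values sum to at most $\frac54V(\mathbf u)$. So, whatever the states are, Lemma 1 gives
$$\ln\mathbb E\big[e^{\mathbf u^{\rm T}\boldsymbol\xi}\mid\text{past}\big]\le2V(\mathbf u)\qquad\text{for }\|\mathbf u\|_\infty\le\tfrac12.\tag{3}$$

*2) One stage.* Suppose that the diameter is at most $D'$. Run $n$ steps with $R=4D'$, and define
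$$\mathbf z^{t}=\frac{\tau R}{n}\sum_{j<t}H^{t-1-j}\boldsymbol\xi^j .$$
The rows of each power of $H$ are probability vectors. By (3) and the Chernoff bound with parameter $\frac12\sqrt{\ell/n}$, each inequality
$$|z_k^t|\le\frac{\tau R}{n}\,4\sqrt{n\ell}\le\frac{D'}8\qquad(k\le K,\ t\le n)$$
fails with probability at most $2e^{-\ell}$. With the vector $\mathbf 1/K$ and parameter $\frac12\sqrt{\ell/(n\nu)}\le\frac12\sqrt K$, the same holds for
$$\Big|\frac1K\sum_kz_k^n\Big|\le\frac{\tau R}{n}\,3\sqrt{n\nu\ell}\le\frac{\delta D'}{8D}.$$

Assume that all these inequalities hold. Then $H^t\mathbf x^0+\mathbf z^t$ has diameter at most $5D'/4\le R/2$. By induction, (2) applies at every step and this vector is the state. Finally, $H^n\mathbf x^0$ has diameter at most $2\sqrt Ke^{-\tau\lambda}D'=D'/4$. So the stage ends with diameter at most $D'/2$, and it moves the mean by at most $\delta D'/(8D)$.

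*3) Exact agreement.* Run $3\ell$ stages with $D'=D,D/2,D/4,\dots$. The mean moves by at most $\delta/4$ in total. The final diameter is at most $8^{-\ell}D\le\delta e^{-\ell}$.

Each ED now rounds its state to the grid $\delta(\mathbb Z+U)$, where $U$ is shared and uniform on $[0,1]$. Except with probability $e^{-\ell}$, all EDs obtain the same point, which is within $\delta$ of the mean input. This takes
$$9\ell n\le C\ell^4\lambda^{-2}(1+\nu D^2/\delta^2)$$
rounds. The failure probability is at most $2Ke^{-\ell}$ times the number of rounds. This proves the lemma for $D/\delta\le8K$.

*4) Higher accuracy.* If $D/\delta>8K$, first use part 3 to obtain a common estimate $\hat x$ of the mean input $\bar x$, with error at most $e_0=D/(8K)$.

Let $x_k'\in[0,4Ke_0)$ be the remainder of the $k$th input modulo $4Ke_0$, and let $\bar x'$ be the mean remainder. Use part 3 to $(4Ke_0,e_0/2)$-average the remainders, with output $\hat x'$. The number $\bar x-\bar x'$ lies in $4e_0\mathbb Z$ and is within $3e_0/2$ of $\hat x-\hat x'$. Rounding therefore recovers it exactly. Adding $\hat x'$ gives a common estimate of $\bar x$ with error at most $e_0/2$.

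Repeat with $e_0$ halved. At most $2\ell$ repetitions reach accuracy $\delta$, and each has diameter-to-accuracy ratio $8K$. ∎

**Lemma 3.** *Let $1\le D/\delta\le e^\ell/\sqrt{8\ell}$. Vectors in $\mathbb R^Q$ can be $(D,\delta)$-averaged in a fixed number*
$$T_1\le C\ell^6\lambda^{-2}\big(1+\nu\min\{K,D/\delta\}^2\big)$$
*of rounds, with failure probability at most $4KQT_1e^{-\ell}$.*

*Proof:* Apply a fresh, shared, uniformly random orthogonal matrix to the inputs $\mathbf x_k$. A coordinate of a uniform unit vector exceeds $x$ in magnitude with probability at most $2e^{-Qx^2/2}$. Applying this to each $\mathbf x_k-\mathbf x_1$ shows that all rotated coordinates have diameter at most $D\sqrt{8\ell/Q}$, except with probability $2KQe^{-\ell}$. Run Lemma 2 on the $Q$ pairs in parallel with accuracy $\delta/\sqrt Q$, and rotate back. ∎

### C. Gradient Aggregation and Model Update

Lemma 3 is cheap when the inputs are close to each other. We therefore average gradient differences, using short time lags often and long lags rarely. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t'=t-2^{j(t)}$.

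> **Algorithm 1.** For $t=0,\dots,N-1$, each ED $k$ does the following.
>
> 1. Spend $m$ rounds drawing $m$ stochastic gradients at $\mathbf w_k^{(t)}$. Split them into $8\ell$ equal groups.
> 2. Choose as center a group mean that has more than half of the group means within distance $2r_0$. If there is none, choose any group mean.
> 3. Project the mean of all $m$ gradients onto the ball of radius $3r_0+r_1$ about the center. Call the result $\hat{\mathbf g}_k^{(t)}$.
> 4. If $t=0$, let $\mathbf h_k^{(0)}$ be the output of $(D_0,\delta)$-averaging the vectors $\hat{\mathbf g}_k^{(0)}$. Otherwise, $(D_t,\delta)$-average the vectors $\hat{\mathbf g}_k^{(t)}-\hat{\mathbf g}_k^{(t')}$, and add $\mathbf h_k^{(t')}$ to the output to obtain $\mathbf h_k^{(t)}$.
> 5. Set $\mathbf w_k^{(t+1)}=\mathbf w_k^{(t)}-\eta\,\mathbf h_k^{(t)}/\|\mathbf h_k^{(t)}\|$, with $\mathbf 0/0=\mathbf 0$.

### D. Convergence Analysis

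We use the following assumptions.

**Assumption 1 (Bounded initial gap).** $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 3 (Variance bound).** Given the query points, the stochastic gradients are independent. Those of ED $k$ have mean $\nabla f_k$ and mean squared error at most $\sigma^2/n_{\rm b}$.

**Assumption 4 (Heterogeneity).** $\|\nabla f_k(\mathbf w)-\nabla F(\mathbf w)\|\le\zeta$ for all $k$ and $\mathbf w$.

For a target $0<\epsilon\le\sqrt{L\Delta}$, define
$$N=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\quad q=\min\Big\{K,\frac\zeta\epsilon\Big\},\quad X=\frac{\sigma^2}{n_{\rm b}\epsilon^2},\quad Y=\min\big\{\nu K^2,(\nu X^2)^{1/3}\big\}.$$
Let $\ell=\lceil C_0\ln(KQN(1+X+\zeta/\epsilon)/\lambda)\rceil$ for a sufficiently large absolute constant $C_0$.

**Theorem 1.** *Under Assumptions 1–4, on every connected deployment, Algorithm 1 with the parameters given in the proof satisfies*
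$$\mathbb E\Big[\frac1N\sum_{t=0}^{N-1}\|\nabla F(\mathbf w_k^{(t)})\|\Big]\le\epsilon\qquad\text{for every ED }k,$$
*and its total number of rounds is*
$$T\le C\,\frac{L\Delta\sigma^2}{Kn_{\rm b}\epsilon^4}+\frac{C\ell^9}{\lambda^2}\Big(\frac{L\Delta}{\epsilon^2}(1+\nu q+Y)+\nu q^2\Big).\tag{4}$$

*Proof:* Let $m$ be the smallest positive multiple of $8\ell$ with $m\ge\max\{256X/K,Y\}$. Put $\bar\sigma^2=\sigma^2/(mn_{\rm b})$, and set
$$\eta=\frac\epsilon{2L},\quad\delta=\frac{\epsilon}{16(1+\log_2N)},\quad r_0=6\bar\sigma\sqrt\ell,\quad r_1=\frac{4\bar\sigma^2}\epsilon,\quad\rho=6r_0+r_1,$$
$$D_0=4\zeta+4\rho+\delta,\qquad D_t=4\min\{\zeta,2^{j(t)}\epsilon\}+4\rho+\delta .$$

*1) Number of rounds.* We have $\rho^2/\epsilon^2\le C\ell(1+X^2/m^2)$. Since $m\ge Y$, this implies $\nu\min\{K,\rho/\epsilon\}^2\le C\ell(1+Y)$. By Lemma 3, the averaging at iteration $t\ge1$ takes at most
$$C\ell^9\lambda^{-2}\big(1+Y+\nu\min\{q,2^{j(t)}\}^2\big)$$
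rounds. At $t=0$, the minimum is replaced by $q$.

At most $N2^{-j}$ iterations have $j(t)=j$, and $\sum_{j\ge0}2^{-j}\min\{q,2^j\}^2\le4q$. Adding the $Nm$ sampling rounds gives (4). Both $T$ and the ratios $D_t/\delta$ are bounded by fixed polynomials in $\ell$ and in the argument of the logarithm defining $\ell$. So, for large $C_0$, the conditions of Lemma 3 hold and $5KQTe^{-\ell}\le1/(8N)$.

*2) Local estimates.* By Chebyshev's inequality, a group mean is within $r_0$ of the true local gradient with probability at least $\frac34$. By Hoeffding's inequality, more than half of the group means are, except with probability $e^{-\ell}$. In that case the center is within $3r_0$ of the true gradient. The projection ball then contains the ball of radius $r_1$ about the true gradient, and
$$\|\hat{\mathbf g}_k^{(t)}-\nabla f_k(\mathbf w_k^{(t)})\|\le\rho.$$

Let $\mathbf d_k^{(t)}$ be the error of the mean of the $m$ gradients. The projection moves this mean by at most $(\|\mathbf d_k^{(t)}\|-r_1)_+$. Assumption 3 and the inequality $(x-r_1)_+\le x^2/(4r_1)$ give
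$$\mathbb E(\|\mathbf d_k^{(t)}\|-r_1)_+\le\frac\epsilon{16},\qquad\mathbb E\Big\|\frac1K\sum_k\mathbf d_k^{(t)}\Big\|\le\frac{\bar\sigma}{\sqrt K}\le\frac\epsilon{16}.\tag{5}$$
Both bounds are trivial if $\sigma=0$.

*3) Agreement.* Let $\mathcal E$ be the event that every center is within $3r_0$ of its true gradient, and that every averaging call with input diameter at most $D_t$ succeeds. Then $\mathbb P(\mathcal E^c)\le5KQTe^{-\ell}\le1/(8N)$.

On $\mathcal E$, all EDs have the same $\mathbf w^{(t)}$ and $\mathbf h^{(t)}$, by induction on $t$. Indeed, suppose that the models agree through iteration $t\ge1$. Each input in Step 4 is then within $2\min\{\zeta,2^{j(t)}L\eta\}+2\rho$ of $\nabla F(\mathbf w^{(t)})-\nabla F(\mathbf w^{(t')})$. So the diameter is at most $D_t$ and the call succeeds. At $t=0$, each input is within $\zeta+\rho$ of $\nabla F(\mathbf 0)$.

The map $t\mapsto t'$ removes one nonzero binary digit. Thus $\mathbf h^{(t)}$ is a sum of at most $1+\log_2N$ outputs whose inputs telescope, and
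$$\Big\|\mathbf h^{(t)}-\frac1K\sum_k\hat{\mathbf g}_k^{(t)}\Big\|\le\frac\epsilon{16}.$$
With (5) and $\mathbf g^{(t)}=\nabla F(\mathbf w^{(t)})$, this gives $\mathbb E[\mathbb I[\mathcal E]\,\|\mathbf h^{(t)}-\mathbf g^{(t)}\|]\le3\epsilon/16$.

*4) Descent.* For any vectors, $\langle\mathbf g,\mathbf h/\|\mathbf h\|\rangle\ge\|\mathbf g\|-2\|\mathbf h-\mathbf g\|$. Summing the smoothness inequality on $\mathcal E$ therefore gives
$$\frac1N\sum_t\|\mathbf g^{(t)}\|\le\frac\Delta{\eta N}+\frac{L\eta}2+\frac2N\sum_t\|\mathbf h^{(t)}-\mathbf g^{(t)}\| .$$
So $\mathcal E$ contributes at most $\epsilon/4+\epsilon/4+3\epsilon/8$ to the expectation. On every outcome, $\|\nabla F(\mathbf w_k^{(t)})\|\le\sqrt{2L\Delta}+NL\eta\le N\epsilon$. Hence $\mathcal E^c$ contributes at most $\epsilon/8$. ∎

**Remark 1 (Leading term).** For fixed $n_{\rm b}$ and $\sigma>0$, the first term of (4) dominates as $\epsilon\to0$. It contains no channel parameter and no logarithm. It is also optimal. By [18], in sufficiently high dimension, any randomized algorithm needs $\Omega(L\Delta\varsigma^2/\epsilon^4)$ calls to a gradient oracle of variance $\varsigma^2$ in the worst case. Our network makes at most $KT$ calls with $\varsigma^2=\sigma^2/n_{\rm b}$.

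**Remark 2 (Arbitrary heterogeneity).** The proof uses Assumption 4 only at the iterates. There it holds automatically with $\zeta=\zeta_0+N\epsilon$, where $\zeta_0$ bounds the heterogeneity at $\mathbf 0$. Since $q\le K$, Assumptions 1–3 and knowledge of $\zeta_0$ already give
$$T\le CN(X/K+\Gamma),\qquad\Gamma=\ell^9\lambda^{-2}(1+\nu K^2).$$

**Remark 3 (Comparison in the notation of [1]).** Suppose that the local losses have the coordinatewise smoothness constants $L_i>0$ and noise levels $\sigma_i$ of [1]. Multiply coordinate $i$ by $\sqrt{L_i'}$, where $L_i'=L_i+\|\mathbf L\|_1\sigma_i/\|\boldsymbol\sigma\|_1$. In the new coordinates, $L=1$ and $\sigma^2\le\|\boldsymbol\sigma\|_1^2/\|\mathbf L\|_1$. The original $\ell_1$ gradient norm is at most $\sqrt{2\|\mathbf L\|_1}$ times the new Euclidean norm. For a large budget of $T$ rounds and $n_{\rm b}=T/\gamma$, Remark 2 yields
$$\mathbb E\Big[\frac1N\sum_t\|\nabla F(\mathbf w_k^{(t)})\|_1\Big]\le\frac C{\sqrt T}\Big(\sqrt{\Gamma\|\mathbf L\|_1\Delta}+\sqrt{\gamma/K}\,\|\boldsymbol\sigma\|_1\Big).$$
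Up to logarithms, this is the rate sought in [1], now for every connected deployment and heterogeneous data.

## IV. Converse Results

We now allow any randomized algorithm in which every ED casts a vote on every pair. Before each round and after the last one, each ED may query the exact value and gradient of its own loss at $n_{\rm q}\ge1$ adaptively chosen points. The EDs may have identities, know all the gains $P_{sk}$, and learn every ES decision without error. After $T$ rounds, a designated ED outputs $\hat{\mathbf w}$. Let $\beta\ge1$ satisfy $a_{sk}\le\beta/K$ for all $s$ and $k\ge1$.

**Theorem 2.** *Suppose that $\zeta\ge C\epsilon$, that $N\ge Cq$, and that $Q\ge CN^2\ln(Kn_{\rm q}N)$ is even. If an algorithm achieves $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\epsilon$ for all losses satisfying Assumptions 1, 2, and 4, then*
$$T\ge c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{q}{\beta S\ln(2q)}\Big).$$

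The hard instance has $J$ stages. Half of the coordinates record which stage has been reached. To pass a stage, the other half must align with a random key, which the EDs hold only as additive shares.

### A. Hard Instance

Let $Q=2d$ and $2\le G\le K$. Split the EDs into $G$ groups whose sizes $K_j$ differ by at most one. For $r\le J$, draw independent vectors $\mathbf u_r,\mathbf g_{1,r},\dots,\mathbf g_{G,r}\sim\mathcal N(\mathbf 0,I_d/d)$. Define the shares of the key $\mathbf u_r$ by
$$\mathbf z_{j,r}=\mathbf u_r+\kappa G(\mathbf g_{j,r}-\bar{\mathbf g}_r),\qquad\bar{\mathbf g}_r=\frac1G\sum_j\mathbf g_{j,r},\tag{6}$$
where $\kappa$ is an absolute constant chosen later. Independently, draw a uniformly random orthonormal family $\mathbf e_1,\dots,\mathbf e_J\in\mathbb R^d$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$\omega(x)=\chi(4x-1),\qquad\pi(x)=\int_{-\infty}^x\chi(3-|t|)\,dt,\qquad\varphi(x)=\int_0^x\chi(|t|-1)\chi(5-t)\,dt .$$
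Let $\psi_R(\mathbf p)=\chi(2-\|\mathbf p\|/R)\,\mathbf p$. This map is the identity for $\|\mathbf p\|\le R$. Its norm is at most $2R$, and its first two derivatives are bounded by $C$ and $C/R$.

For $\mathbf x\in\mathbb R^J$, define the gates
$$\Theta_r(\mathbf x)=\chi\Big(1-\sum_{i<r}(4-x_i)_+^2-(x_r-2)_+^2\Big).$$
The subtracted quantity is the squared distance to a convex set. Hence $\nabla\Theta_r$ is bounded and Lipschitz with absolute constants. The gate $\Theta_r$ vanishes unless $x_r<3$ and $x_i>3$ for all $i<r$. These open regions are disjoint for different $r$.

For $\mathbf y\in\mathbb R^d$ and $\tilde{\mathbf y}=\psi_{R_0}(\mathbf y)$, let
$$\Phi_j(\mathbf x,\mathbf y)=\frac{\|\mathbf y\|^2}2-M\sum_r\varphi(x_r)-\sum_r\Theta_r(\mathbf x)\Big[\frac K{GK_j}\langle\mathbf z_{j,r},\tilde{\mathbf y}\rangle+\pi(x_r)\,\omega(\langle\mathbf u_r,\tilde{\mathbf y}\rangle)\Big].$$
Write the model as $\mathbf w=(\mathbf p,\mathbf y)\in\mathbb R^d\times\mathbb R^d$. An ED $k$ in group $j$ has the unscaled loss
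$$\tilde f_k(\mathbf w)=\Phi_j(\mathbf x,\mathbf y)+\tfrac12(\|\mathbf p\|-R)_+^2,\qquad x_r=\langle\mathbf e_r,\psi_{2R}(\mathbf p)\rangle .$$
Let $\Phi$ and $\tilde F$ be the averages over the EDs. By (6), they are obtained by replacing $\frac K{GK_j}\mathbf z_{j,r}$ with $\mathbf u_r$. Let $\mathcal A$ be the event that $\frac34\le\|\mathbf u_r\|^2\le4$ and $\|\mathbf g_{j,r}\|\le2$ for all $j$ and $r$.

**Lemma 4.** *There are absolute constants $R_0,M,C_1$, independent of $\kappa$, and a constant $C_2$, depending only on $\kappa$, such that the following hold on $\mathcal A$ for $R=C_1J$.*

*(a) Each $\nabla\tilde f_k$ is $C_2G$-Lipschitz, $\|\nabla\tilde f_k-\nabla\tilde F\|\le C_2G$, and $\tilde F(\mathbf 0)-\inf\tilde F\le C_2J$.*

*(b) $\|\nabla\tilde F(\mathbf w)\|\ge\frac1{10}$ whenever $x_J<4$.*

*Proof:* We start with (b). Let $\Psi$ be the gated sum in $\Phi$. At most one gate is active, so $\|\nabla_{\mathbf y}\Psi\|$ is bounded independently of $R_0$. Choose $R_0$ to exceed this bound by one. Then $\|\nabla_{\mathbf x}\Psi\|$ is bounded by an absolute constant, and we choose $M$ to exceed that by one.

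Let $r$ be the first index with $x_r<4$. If $|x_r|\ge2$, then $\varphi'(x_r)=1$, so $\partial_{x_r}\Phi\le-1$. If $\|\mathbf y\|\ge R_0$, then $\|\nabla_{\mathbf y}\Phi\|\ge1$. Otherwise, $\Theta_r=1$, $\nabla\Theta_r=\mathbf 0$, the other gates vanish nearby, and $\psi_{R_0}$ is locally the identity. Two cases remain:

- If $\langle\mathbf u_r,\mathbf y\rangle\ge\frac12$, then $\partial_{x_r}\Phi\le-\pi'(x_r)=-1$.
- If $\langle\mathbf u_r,\mathbf y\rangle<\frac12$, then $\langle\mathbf u_r,\nabla_{\mathbf y}\Phi\rangle\le\frac12-\|\mathbf u_r\|^2\le-\frac14$, because $\pi\omega'\ge0$.

In all cases, $\|\nabla\Phi\|\ge\frac18$.

Each $\partial_{x_i}\Phi$ has magnitude at most $2M$. It vanishes for $x_i\ge5$ and equals $-M$ for $x_i\le-5$. Thus $\langle\mathbf x,\nabla_{\mathbf x}\Phi\rangle\ge-10MJ$. For $\|\mathbf p\|<2R$ and $\mu=(\|\mathbf p\|-R)_+$, it follows that
$$\|\nabla\tilde F\|^2\ge\|\nabla\Phi\|^2+\mu^2-\frac{20MJ}R\mu\ge\frac1{64}-\Big(\frac{10MJ}R\Big)^2 .$$
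For $\|\mathbf p\|\ge2R$, we have $\|\nabla_{\mathbf p}\tilde F\|\ge R-CM\sqrt J$. A large $C_1$ gives (b).

For (a), let the constants depend on $\kappa$. The shares have norm $O(G)$, and $K/(GK_j)\le2$. Since the gates are disjoint, $\nabla\Phi_j$ is $O(G)$-Lipschitz and $\|\nabla\Phi_j-\nabla\Phi\|=O(G)$. Composition with $\psi_{2R}$ multiplies these bounds by constants. It also adds at most $C\sup\|\nabla_{\mathbf x}\Phi_j\|/R=O((\sqrt J+G)/J)$ to the Lipschitz constant. The radial penalty has a 1-Lipschitz gradient. Finally, $\tilde F(\mathbf 0)=0$, $\varphi\le4$, and $\Psi$ is bounded. ∎

### B. Information in the Uplink Decisions

Consider one key $\mathbf u$ with shares $\mathbf z_1,\dots,\mathbf z_G$ as in (6). Let $\mathbf z_{-j}$ denote all shares except the $j$th.

**Lemma 5.** *Suppose that the votes of each group are functions of its share and of the ES decisions in earlier rounds. Let $\Pi$ be the list of the first $m$ ES decisions. For at least two indices $j$,*
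$$I(\mathbf u;\mathbf z_{-j},\Pi)\le\frac d{2\kappa^2}+\frac{32\beta m\ln(2G)}{G^2}.$$

*Proof:* The mean of the shares in $\mathbf z_{-j}$ is $\mathbf u-\frac{\kappa G}{G-1}(\mathbf g_j-\bar{\mathbf g})$. Its noise has variance at least $\kappa^2/d$ per coordinate. The differences between these shares are independent of $(\mathbf u,\mathbf g_j-\bar{\mathbf g})$. Hence
$$I(\mathbf u;\mathbf z_{-j})\le\frac d2\ln(1+\kappa^{-2})\le\frac d{2\kappa^2}.$$

Now fix one decision $v$, made at ES $s$, and let $\Pi'$ be the decisions before it in the list. By (1), given all shares and $\Pi'$, the probability that $v=\pm1$ is
$$p^\pm=a_{s0}+\sum_j\alpha_j^\pm,\qquad0\le\alpha_j^\pm\le\alpha:=2\beta/G,$$
where $\alpha_j^\pm$ is the total weight of the EDs in group $j$ that vote $\pm1$.

The positive numbers $p_j^\pm=p^\pm-\alpha_j^\pm+\alpha/G$ depend only on $(\mathbf z_{-j},\Pi')$. After normalization, they can serve as a reference law in the variational upper bound on mutual information. Applying $\ln x\le x-1$ to the normalizing constant gives
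$$I(\mathbf u;v\mid\mathbf z_{-j},\Pi')\le\mathbb E\sum_\pm\Big(p^\pm\ln\frac{p^\pm}{p_j^\pm}-\alpha_j^\pm+\frac\alpha G\Big).\tag{7}$$

Fix a sign and omit it. If $\alpha_j\le p/2$, then $p\ln(p/p_j)-\alpha_j\le\alpha_j^2/p$, and these terms sum to at most $\alpha$. At most one index has $\alpha_j>p/2$. For that index, $p<2\alpha$ and $p_j\ge\alpha/G$, so $p\ln(p/p_j)\le2\alpha\ln(2G)$.

The sum of (7) over $j$ is therefore at most $4\alpha(1+\ln(2G))\le8\alpha\ln(2G)$. By the chain rule,
$$\sum_jI(\mathbf u;\Pi\mid\mathbf z_{-j})\le\frac{16\beta m\ln(2G)}G .$$
Each of the two smallest terms is at most $2/G$ times this sum. ∎

### C. Round Complexity

*Proof of Theorem 2:* Let
$$n=1+\Big\lfloor\frac{c_1G^2}{\beta S\ln(2G)}\Big\rfloor$$
for a small absolute constant $c_1$. We show that $T\le Jn/2$ rounds do not suffice on the unscaled instance. We will choose $J\le N$. Order the queries by round and then by ED, and count the output as a last query. The total number $n_{\rm tot}$ of queries is polynomial in $Kn_{\rm q}N$. Treat the DL fading and noise as part of the algorithm's random seed.

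*1) An auxiliary run.* Define the *phase-$r$ loss* by setting $x_i=0$ for all $i\ge r$ in $\tilde f_k$ and deleting the $\omega$-term of index $r$. The gates of index above $r$ then vanish. For group $j$, this loss depends only on $\mathbf z_{j,r}$ and on random vectors of index below $r$. It coincides with $\tilde f_k$ near any point where
$$\langle\mathbf u_r,\tilde{\mathbf y}\rangle<\tfrac14\qquad\text{and}\qquad|x_i|<1\ \text{ for all }i\ge r.\tag{8}$$

The auxiliary run starts in phase 1. In phase $r$, a query with $\langle\mathbf u_r,\tilde{\mathbf y}\rangle<\frac14$ is answered from the phase-$r$ loss. Any other query ends the phase and is examined again in phase $r+1$. The run stops if phase $J$ ends.

Up to the end of phase $i$, the run does not use $\mathbf e_i,\dots,\mathbf e_J$. Given $\mathbf e_1,\dots,\mathbf e_{i-1}$, the vector $\mathbf e_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. So a given query is answered in a phase $r\le i$ and has $|x_i|\ge1$ with probability at most $2e^{-d/(64R^2)}$.

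Also, $\mathbb P(\mathcal A^c)\le CJGe^{-cd}$ by chi-square concentration. By the condition on $Q$ and a union bound, with probability at least $\frac34$, the event $\mathcal A$ holds and all answered queries satisfy (8). In that case the auxiliary and real runs coincide until the auxiliary run stops.

*2) Most phases are long.* Call a phase *short* if it ends before its $n$th UL transmission. Condition on the seed, all the vectors $\mathbf e_i$, the keys and shares of index below $r$, and the history up to the start of phase $r$. The key and shares of index $r$ still have their original law.

Continue with the phase-$r$ losses, ignoring the test, until just before the $n$th transmission or until the algorithm ends. This continuation contains $m\le2d(n-1)S$ ES decisions, and Lemma 5 applies to it. If phase $r$ is short, some query in it has $\langle\mathbf u_r,\tilde{\mathbf y}\rangle\ge\frac14$.

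Let $j$ be one of the two indices from Lemma 5. All queries made outside group $j$ are functions of $(\mathbf z_{-j},\Pi)$, and $\|\tilde{\mathbf y}\|\le2R_0$. If $\mathbf u_r$ were independent of $(\mathbf z_{-j},\Pi)$, one of these queries would reach $\frac14$ with probability at most $n_{\rm tot}e^{-d/(128R_0^2)}$. Data processing for relative entropy, as in Fano's inequality, bounds the actual probability by
$$\frac{d/(2\kappa^2)+64c_1d+\ln2}{d/(128R_0^2)-\ln n_{\rm tot}}\le\frac1{16},$$
provided that $\kappa$ is large and $c_1$ is small. Every ED lies outside at least one of the two groups. So each phase is short with probability at most $\frac18$.

If all $J$ phases end within $Jn/2$ rounds, at least $J/2$ of them are short. By Markov's inequality, this has probability at most $\frac14$. Hence, with probability at least $\frac12$, the event $\mathcal A$ holds and the real output has $|x_J|<1$. By averaging and Lemma 4(b), some fixed instance in $\mathcal A$ has $\mathbb E\|\nabla\tilde F(\hat{\mathbf w})\|\ge\frac1{20}$.

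*3) Scaling.* Put $\theta=40\epsilon C_2G/L$, and let
$$f_k(\mathbf w)=40\epsilon\theta\,\tilde f_k(\mathbf w/\theta),\qquad J=\Big\lfloor\frac{L\Delta}{(40\epsilon C_2)^2G}\Big\rfloor ,$$
where we may take $C_2\ge1$. By Lemma 4(a), Assumptions 1, 2, and 4 hold if $40\epsilon C_2G\le\zeta$. The expected gradient norm at the output is at least $2\epsilon$. Therefore a successful algorithm has
$$T>\frac{Jn}2\ge c\,\frac{L\Delta}{\epsilon^2G}\max\Big\{1,\frac{G^2}{\beta S\ln(2G)}\Big\}.$$
The hypotheses permit both $G=2$ and $G=\max\{2,\lfloor q/(40C_2)\rfloor\}$, with $J\ge1$ in each case. The larger of the two bounds proves the theorem. ∎

**Corollary 1.** *Let all gains $P_{sk}$ lie in a fixed interval $[P_-,P_+]\subset(0,\infty)$, and let $\sigma=0$. Under the hypotheses of Theorem 2, the optimal number of rounds is*
$$\tilde\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\min\{K,\zeta/\epsilon\}}S\Big)\Big),$$
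*with constants that depend only on $P_\pm$ and the noise variances.*

*Proof:* Take $\bar P=SP_++\sigma_{\rm ED}^2$. Every entry of $W$ is at least $\lambda_0/K$, where
$$\lambda_0=\frac{P_-^2}{(P_++\sigma_{\rm ES}^2)(P_++\sigma_{\rm ED}^2)}.$$
Hence $\lambda\ge\lambda_0$. Also, $\nu\le1/K+1/S$, so $\nu q\le1+q/S$. Since $Y=0$ and $q\le N$, Theorem 1 gives the upper bound when a uniformly random iterate is output. Theorem 2 with $\beta=P_+/P_-$ gives the lower bound. ∎

## V. Concluding Remarks

Multi-cell FSK-MV supports convergent FEEL on every connected deployment once the sign update is replaced. For path losses in a fixed range and exact gradients, its cost relative to noiseless gradient descent is the factor $1+\min\{K,\zeta/\epsilon\}/S$, up to logarithms. In crowded networks, the optimal gradient norm is thus of order $(L\Delta/T)^{1/2}+(L\Delta\zeta/(ST))^{1/3}$. Additional cells give a linear speedup in the second term even though they share the same resources.

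The results have limits. We have not optimized the constants or the logarithmic factors, and we make no claim about performance at practical sizes. The factor $\lambda^{-2}$ grows when the cells cover an expanding area, and our bounds do not match in that regime. The upper bound needs reciprocal average gains and a shared seed. The lower bound does not cover EDs that may abstain, as in [5], or ESs that forward soft energies.
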